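# Finite-Alphabet Contrasts and the Observation Length in Noiseless Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Comon proved that the polynomial criterion attached to a finite alphabet is a contrast when the sources are sufficiently exciting. For $P$ sources and global filters with $L$ taps, his sufficient condition takes at least $2^{PL}$ output samples. We show that the true threshold is $PL$, to first order. Fix any complex alphabet and any $\varepsilon>0$. Let the sources be independent i.i.d. sequences whose letter probabilities are bounded below. Then, without noise, $(1+\varepsilon)PL$ outputs make the criterion a contrast over all invertible filters with $L$ taps at once, with probability tending to one as $PL\to\infty$. With fewer than $PL$ outputs it is never a contrast. A length of order $PL$ also suffices for correlated and non stationary sources whose conditional letter probabilities are bounded below.

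KEY WORDS: Contrast criteria, Blind Deconvolution, Finite alphabets, MIMO linear systems, Random block Hankel matrices

## 1. INTRODUCTION

This first section states the problem and reviews earlier work. Section 2 collects two classical inequalities and a lemma on block Hankel matrices. Hypotheses and trivial filters are the subject of section 3. The results are in section 4, the main one being Theorem 10. Three lemmas are proved in the appendix.

When the transmitted symbols belong to a known alphabet $\mathcal A$, a blind receiver can look for an equalizer whose outputs fall in $\mathcal A$. Comon [3, Theorem 16] justified this approach for every complex alphabet: if the sources are sufficiently exciting, only trivial filters succeed. His sufficient condition is that the symbols entering an output run through all patterns on every pair of letters. For $P$ symbols he counts $\binom d2 2^P$ patterns, where $d=|\mathcal A|$. An output of a filter with $L$ taps involves $PL$ symbols, so the condition cannot hold with fewer than $2^{PL}$ outputs.

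Each row of such a filter has only $PL$ coefficients. We prove that, for independent i.i.d. sources that use the whole alphabet, about one output per coefficient is enough.

### 1.1. Modeling

Let $\mathbf s[t]=(s_1[t],\dots,s_P[t])$ be the sources, and let $\check{\mathbf G}[z]=\sum_{k=0}^{L-1}\mathbf G[k]z^{-k}$ be the global filter, that is, the channel followed by the equalizer. We reverse the order of the taps and shift the time origin. A *row* of the filter is then a vector $\mathbf c=(c_p[k])\in\mathbb C^{PL}$, whose outputs are

$$x[n]=\sum_{p=1}^P\sum_{k=0}^{L-1}c_p[k]\,s_p[n+k],\qquad 0\le n<N. \tag{1}$$

We write (1) as $\mathbf x=\mathbf S\mathbf c$, where $\mathbf S=\mathbf S_{N,L}$ is an $N\times PL$ block Hankel matrix. The symbols $\mathbf s[0],\dots,\mathbf s[N+L-2]$ form the *record*. The observation length is the number $N$ of outputs.

Put $Q(z)=\prod_{a\in\mathcal A}(z-a)$, and let $x_j$ be the output of the $j$th row. The criterion of [3], which goes back to [7], is

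$$\Upsilon_N(\mathbf G;\mathbf s)=-\sum_{n=0}^{N-1}\sum_{j=1}^P|Q(x_j[n])|^2. \tag{2}$$

Logarithms are natural, vector norms are Euclidean, and $\mathrm i=\sqrt{-1}$.

### 1.2. Noise

Like the theorem of [3], our results concern the noiseless model. No genericity is assumed: the exceptional records are the same for all filters. The channel may therefore be chosen with knowledge of the symbols.

### 1.3. Bibliographical comments

Identifiability conditions for static finite-alphabet mixtures, based on the presence of prescribed source states, are given in [18] [1]. For convolutive models, see [22] [19] [6]. In particular, Gamboa and Gassiat [6] show that an autoregressive system is almost surely identified exactly from finitely many observations.

Sharp lengths are known in the static case $L=1$ with uniform $\pm1$ symbols. The question there is whether the span of $P$ random sign vectors contains a sign vector other than these vectors and their negatives. Odlyzko [15] excluded this, with high probability, for $P\le N-10N/\log N$; see [10] for integer alphabets. Kahn, Komlós and Szemerédi [11] reached $P\le N-C$. Xie [21] recently reached $P\le N-1$, and also discusses an earlier claim [9]. For that case these results are finer than ours.

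Their proofs use the independence of the rows of $\mathbf S$. When $L>1$, the $NPL$ entries of $\mathbf S$ come from only $P(N+L-1)$ symbols. For one source and $N\approx L$, almost any two rows share symbols. Theorem 10 is a counterpart of Odlyzko's theorem in this setting, for every alphabet and every relative size of $P$ and $L$. To our knowledge, the threshold for long filters was not known even for one binary source.

Several ingredients have precedents.

- Divisibility of maximal minors is used for the static problem in [21].
- Following a short list of primes while a matrix is revealed is an idea from [13] [14].
- Lemma 4 is in the spirit of Berlekamp–Massey theory [12]. For ranks of uniform Hankel matrices over finite fields, see [4].
- Lemma 11 is a specialization argument of a standard kind, cf. [20].
- Lemma 13 combines nets and small ball estimates, as in [17], with inequalities of Szegő [8] and Remez [2] type. It serves only as a tool, and its exponent is not optimized. The smallest singular value of rectangular Gaussian Toeplitz matrices is studied in [16].

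## 2. STATISTICAL AND ALGEBRAIC TOOLS

### 2.1. Two classical inequalities

The first is Chernoff's bound, combined with comparison to a binomial variable.

**Property 1.** *Let $E_1,\dots,E_n$ be events adapted to a filtration, each having conditional probability at least $\rho$ given the past. The probability that fewer than $\rho n/2$ of them occur is at most $e^{-\rho n/8}$.*

The second is the Littlewood–Offord inequality of Erdős [5]. The complex case follows from the real one by projection on a generic line.

**Property 2.** *If $\alpha_1,\dots,\alpha_r$ are nonzero complex numbers and the signs are independent and fair, then $\sum_j\pm\alpha_j$ takes any given value with probability at most $r^{-1/2}$.*

### 2.2. Kernels of block Hankel matrices

In this subsection, the symbols are arbitrary elements of an arbitrary field. For $0\le t\le N$, let

$$V_t=\{\mathbf c:\ (\mathbf S\mathbf c)[n]=0\text{ for }0\le n<t\},\qquad D_t=\{\mathbf c[L-1]:\ \mathbf c\in V_t\},$$

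where $\mathbf c[k]=(c_1[k],\dots,c_P[k])$. Both sequences of spaces are non increasing, and $\dim D_t\le P$.

**Definition 3.** *Step $t$, $0\le t<N$, is said to stall if $V_{t+1}=V_t\ne\{0\}$.*

If $\mathbf S$ has rank less than $PL$, then more than $N-PL$ steps stall. The next lemma shows that stalls come in at most $P$ runs.

**Lemma 4.** *If step $t$ stalls, then $D_t\neq\{0\}$. For each $j$, the stalling steps with $\dim D_t=j$ are consecutive.*

*Proof.* When $\mathbf c[L-1]=0$, define $Z\mathbf c$ by $(Z\mathbf c)[0]=0$ and $(Z\mathbf c)[k]=\mathbf c[k-1]$. Then $(\mathbf SZ\mathbf c)[n]=(\mathbf S\mathbf c)[n+1]$. Suppose that step $t$ stalls. Since $V_t=V_{t+1}$,

$$\mathbf c\in V_t,\quad \mathbf c[L-1]=0\quad\Longrightarrow\quad Z\mathbf c\in V_t. \tag{3}$$

Shifting a nonzero element of $V_t$ until its last tap is nonzero gives $D_t\ne\{0\}$.

It remains to show that $t'>t$ and $D_{t'}=D_t$ imply $V_{t'}=V_t$. We proceed by induction from $V_{t+1}=V_t$. Assume $V_n=V_t$ with $t<n<t'$, and take $\mathbf c\in V_t$. Choose $\mathbf c'\in V_{t'}$ with the same last tap, and put $\mathbf c''=\mathbf c-\mathbf c'$. By (3), $Z\mathbf c''\in V_t=V_n$, so that $(\mathbf S\mathbf c'')[n]=(\mathbf SZ\mathbf c'')[n-1]=0$. Also $(\mathbf S\mathbf c')[n]=0$, because $n<t'$. Hence $\mathbf c\in V_{n+1}$. $\square$

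## 3. TRIVIAL FILTERS

### 3.1. Assumptions

**Hypothesis H1.** *The symbols belong to a known alphabet $\mathcal A\subset\mathbb C$ with $d$ letters, $2\le d<\infty$.*

**Hypothesis H2.** *List the symbols in the order $s_1[0],\dots,s_P[0],s_1[1],\dots$ Given its predecessors, each symbol takes each value in $\mathcal A$ with probability at least $\rho>0$.*

Necessarily $\rho\le1/2$. Hypothesis H2 allows correlation, both in time and between sources, as well as non stationarity. The sharp threshold will be obtained under an additional assumption.

**Hypothesis H3.** *The sources are mutually independent, and each is an i.i.d. sequence. Their laws may differ.*

### 3.2. Trivial filters and exciting records

Let $\mathcal G=\{\gamma\in\mathbb C:\gamma\mathcal A=\mathcal A\}$, which is a finite group. As in [3], a filter is *trivial* if it is the product of a permutation and a diagonal filter with entries $\gamma_pz^{-k_p}$, $\gamma_p\in\mathcal G$.

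**Definition 5.** *A row is trivial if it has exactly one nonzero entry, and this entry is in $\mathcal G$. It is spurious if it is neither zero nor trivial. It is admissible if $\mathbf S\mathbf c\in\mathcal A^N$. The record is exciting if no spurious row is admissible.*

A spurious row that is fixed in advance is quickly rejected, whatever its length.

**Lemma 6.** *Assume H1 and H2, and let $\mathbf c$ be a fixed spurious row. Given $\mathbf s[0],\dots,\mathbf s[t-1]$, the probability that $x[t],\dots,x[t+n-1]$ all lie in $\mathcal A$ is at most $2e^{-\rho^2n/4}$.*

*Proof.* If $\mathbf c$ has a single nonzero entry $\gamma$, then $\gamma\mathcal A\not\subset\mathcal A$, and the probability is at most $(1-\rho)^n$.

Otherwise, let $X_j$ and $X'_j$ be the last and the next to last symbols, in the order of H2, that enter $x[j]$ with a nonzero coefficient. Write $x[j]=\alpha X_j+Y_j$. At most one number $y$ satisfies $\alpha\mathcal A+y\subset\mathcal A$: such an inclusion is an equality, and summing the elements determines $y$. Call $j$ *exposed* if $\alpha\mathcal A+Y_j\not\subset\mathcal A$.

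The status of $j$ is decided when $X'_j$ is drawn, and at most one value of $X'_j$ leaves $j$ unexposed. The positions of the $X'_j$ increase with $j$. By Property 1, at least $\rho n/2$ indices are exposed, except with probability $e^{-\rho n/8}$.

The status of $j$ is also known before $X_j$ is drawn. If $j$ is exposed, then $x[j]\notin\mathcal A$ with conditional probability at least $\rho$. So the probability that the first $\lceil\rho n/2\rceil$ exposed indices exist and all give outputs in $\mathcal A$ is at most $(1-\rho)^{\rho n/2}$. Both bounds are at most $e^{-\rho^2n/4}$. $\square$

We shall also need to control the rank of $\mathbf S$ in every characteristic. Let $\mathcal F_t$ be the $\sigma$-field generated by $\mathbf s[0],\dots,\mathbf s[t+L-2]$. It determines the first $t$ rows of $\mathbf S$.

**Lemma 7.** *Assume H1 and H2. Let $\psi$ be a non constant map from $\mathcal A$ to a field, and apply Definition 3 to the symbols $\psi(s_p[t])$.*

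*(i) Given $\mathcal F_t$, step $t$ stalls with probability at most $1-\rho$.*

*(ii) Let $m>0$. Given $\mathcal F_{t_0}$, the probability that at least $m$ of the steps $t\ge t_0$ stall is at most $NP\exp\big(-\rho m/(1+\log P)\big)$.*

*Proof.* Condition on $\mathcal F_t$, and let $j=\dim D_t$. If $j=0$, there is no stall, by Lemma 4. If $j\ge1$, a stall forces $\psi(\mathbf s[t+L-1])$ into a known affine subspace of codimension $j$. By Gaussian elimination, $j$ of its coordinates are then prescribed functions of coordinates with smaller indices. By H2, this has probability at most $(1-\rho)^j$. This proves (i).

Now $\sum_{j\le P}1/j\le1+\log P$. If $m$ or more steps $t\ge t_0$ stall, Lemma 4 therefore gives a value of $j$ and at least $m/(j(1+\log P))$ consecutive stalling steps $t\ge t_0$ with $\dim D_t=j$. For a given $j$ and a given first step, this has probability at most $(1-\rho)^{m/(1+\log P)}$. There are at most $NP$ choices. $\square$

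## 4. CONTRASTS

### 4.1. Definition

Let $\mathcal H_L$ be the set of $P\times P$ filters with $L$ taps that are invertible, in the wide sense that $\det\check{\mathbf G}[z]\not\equiv0$. For a given record, we call $\Upsilon_N$ a *contrast on* $\mathcal H_L$ if it has the three properties checked in the proof of [3, Theorem 16].

- **P1 Invariance:** $\Upsilon_N(\mathbf G;\mathbf s)=0$ for every trivial $\mathbf G\in\mathcal H_L$.
- **P2 Domination:** $\Upsilon_N(\mathbf G;\mathbf s)\le0$ for every $\mathbf G\in\mathcal H_L$.
- **P3 Discrimination:** if $\mathbf G\in\mathcal H_L$ and $\Upsilon_N(\mathbf G;\mathbf s)=0$, then $\mathbf G$ is trivial.

Under H1, the first two always hold.

**Lemma 8.** *Assume H1. If the record is exciting, then $\Upsilon_N$ is a contrast on $\mathcal H_L$. If $\Upsilon_N$ is a contrast on $\mathcal H_L$, then $\mathbf S$ has rank $PL$.*

*Proof.* If $\Upsilon_N(\mathbf G;\mathbf s)=0$, every row of $\mathbf G$ is admissible. For an exciting record, each row is thus zero or trivial. Invertibility excludes zero rows and forces distinct rows to select distinct sources. This gives P3.

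Suppose next that $\mathbf S\mathbf v=0$ with $\mathbf v\neq0$, and add $\lambda\mathbf v$ to one row of a trivial filter. The outputs do not change. For all small $\lambda\ne0$, the new filter is not trivial, and its determinant has no zero on the unit circle. So P3 fails, even among filters having a stable inverse. $\square$

### 4.2. Correlated sources: a linear length

**Theorem 9.** *Assume H1 and H2, and let $N\ge25\rho^{-2}PL\log d$. With probability at least $1-3e^{-\rho^2N/25}$, the record is exciting, and $\Upsilon_N$ is a contrast on $\mathcal H_L$.*

*Proof.* Put $n=\lfloor N/3\rfloor$. Since $N\ge50$, we have $n\ge8N/25\ge8\rho^{-2}PL\log d$.

If the first $n$ rows of $\mathbf S$ have rank less than $PL$, then fewer than $PL\le\rho n/2$ of the first $n$ steps are not stalls. By Lemma 7(i) and Property 1, this has probability at most $e^{-\rho n/8}$.

Otherwise, $PL$ of these outputs determine $\mathbf c$. At most $d^{PL}\le e^{\rho^2n/8}$ rows $\mathbf c$ then have their first $n$ outputs in $\mathcal A$. The list of these rows depends only on $\mathbf s[0],\dots,\mathbf s[2n-1]$. Apply Lemma 6, with $t=2n$, to each spurious row of the list. The total failure probability is at most $e^{-\rho n/8}+2e^{-\rho^2n/8}\le3e^{-\rho^2N/25}$. $\square$

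### 4.3. Independent sources: the sharp length

We now come to the main result.

**Theorem 10.** *Fix $\mathcal A$, $\rho$ and $\varepsilon>0$. There exist $\kappa>0$ and $n_0$, depending only on these data, such that the following holds under H1, H2 and H3.*

*(i) If $PL\ge n_0$ and $N\ge(1+\varepsilon)PL$, then with probability at least*

$$1-\exp\big(-\kappa\log^2(PL)\big)$$

*the record is exciting, and $\Upsilon_N$ is a contrast on $\mathcal H_L$.*

*(ii) If $N<PL$, then $\Upsilon_N$ is not a contrast on $\mathcal H_L$, whatever the record.*

From now on, $C$ and $\kappa$ denote positive constants that depend only on $\mathcal A$, $\rho$ and $\varepsilon$. They may change from line to line.

The argument of Theorem 9 is not enough here, because Lemma 6 cannot reject $d^{PL}$ candidates with only $\varepsilon PL$ spare outputs. For long filters, we show instead that admissible rows are described by small algebraic integers, which leaves only $e^{o(PL)}$ candidates. This rests on three lemmas, proved in the appendix.

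**Lemma 11.** *For every alphabet $\mathcal A$, there exist a number field $\mathbb K\subset\mathbb C$, with ring of integers $\mathcal O$, and an injective map $\varphi:\mathcal A\to\mathcal O$ with the following property. For all $P,L,N$, a record is exciting for $\mathcal A$ as soon as its image is exciting for $\varphi(\mathcal A)$.*

To a row $\mathbf c$ with $L$ taps, associate the row $\tilde{\mathbf c}$ with $L+1$ taps given by $\tilde{\mathbf c}[k]=\mathbf c[k-1]-\mathbf c[k]$, where $\mathbf c[-1]=\mathbf c[L]=0$. The map $\mathbf c\mapsto\tilde{\mathbf c}$ is injective, and

$$(\mathbf S_{N-1,L+1}\,\tilde{\mathbf c})[n]=x[n+1]-x[n],\qquad \sum_k\tilde c_p[k]=0\ \text{ for all }p. \tag{4}$$

By the second identity, the first remains true if a constant is subtracted from each source in the matrix.

**Lemma 12.** *Assume H1 and H2, with $\mathcal A$ contained in the ring of integers $\mathcal O$ of a number field $\mathbb K$. Let $m\ge1$ be an integer with $N-1\ge P(L+1)+2m$. Except with probability $CN^5\exp\big(-\rho m/(1+\log P)\big)$, every admissible row $\mathbf c$ satisfies $\tilde{\mathbf c}\in\mathcal O^{P(L+1)}$.*

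**Lemma 13.** *Assume H1, H2 and H3, and let $0<\varepsilon\le1$. Let $\mathbf S^\circ$ be the matrix $\mathbf S_{N,L}$ built on the centered symbols $s^\circ_p[t]=s_p[t]-\mathbb E\,s_p[t]$. If $L\ge C$, $P\geq 1$ and $(1+\varepsilon)PL\le N\le2PL$, then, except with probability $e^{-\kappa P\log^2L}$,*

$$\|\mathbf S^\circ\mathbf c\|^2\ge NL^{-1/4}\|\mathbf c\|^2\quad\text{for all }\mathbf c\in\mathbb C^{PL}.$$

*Proof of Theorem 10.* Part (ii) follows from Lemma 8. For (i), it is enough to show that the record is exciting. This property persists when $N$ grows, so we may assume $\varepsilon\le1$ and $N=\lceil(1+\varepsilon)PL\rceil$. By Lemma 11, we may also assume $\mathcal A\subset\mathcal O$. Let $L_0$ be a large constant.

*Long filters, $L\ge L_0$.* Apply Lemma 12 with $m=\lfloor\varepsilon PL/4\rfloor$. For each of the finitely many embeddings $\sigma:\mathbb K\to\mathbb C$, apply Lemma 13 to the sources $\sigma(s_p[t])$, with parameters $N-1$, $L+1$ and $\varepsilon/2$. The hypotheses hold if $L_0$ is large. Suppose that none of the exceptional events occurs.

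Let $\mathbf c$ be admissible. Then $\tilde{\mathbf c}$ has entries in $\mathcal O$, and by (4) its outputs lie in $\mathcal A-\mathcal A$. Apply $\sigma$ to (4) and center the sources. The resulting output vector has squared norm at most $CN$, so that

$$\|\sigma(\tilde{\mathbf c})\|^2\le CL^{1/4}\quad\text{for every }\sigma. \tag{5}$$

A nonzero algebraic integer has a conjugate of modulus at least 1. Hence $\tilde{\mathbf c}$ has at most $CL^{1/4}$ nonzero entries. The embeddings map $\mathcal O$ onto a lattice, so (5) leaves at most $L^C$ values for each entry.

Thus $\mathbf c$ belongs to a *deterministic* list of at most $\exp\big(CL^{1/4}\log(PL)\big)$ rows. By Lemma 6, the probability that some spurious row of this list is admissible is at most

$$2\exp\big(CL^{1/4}\log(PL)-\rho^2N/4\big)\le e^{-\kappa PL}.$$

The total failure probability is therefore at most

$$e^{-\kappa PL}+CN^5e^{-\kappa PL/(1+\log P)}+Ce^{-\kappa P\log^2L}.$$

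Since $4P\log^2L\ge\log^2(PL)$, this has the required form.

*Short filters, $L<L_0$.* Put $n=PL$ and $N_1=\lceil(1+\varepsilon/2)n\rceil$. By Lemma 7(ii), the first $N_1$ rows of $\mathbf S$ have rank $n$, except with probability $Cn^2e^{-\kappa n/(1+\log n)}$. Condition on these rows, and assume that they have full rank.

Call $\mathbf c$ a candidate if its first $N_1$ outputs lie in $\mathcal A$. At most $d^r$ candidates are supported in a given set of $r$ positions. So there are at most $d^n$ candidates in all, and at most $(1+nd)^k$ with no more than $k$ nonzero entries.

For large $n$, at least $\varepsilon n/3$ outputs have index $\ge N_1+L$, and they involve only new symbols. Keeping one in $L$ gives at least $\varepsilon P/3$ mutually independent outputs.

Consider a candidate with more than $k$ nonzero entries. The law of each symbol is a mixture in which a fair choice between two fixed letters has weight $2\rho$. By Property 1, at least $\rho k$ of the symbols with nonzero coefficient in a given output are drawn in this way, except with probability $e^{-\rho k/4}$. By Property 2, that output lies in $\mathcal A$ with probability at most $Ck^{-1/2}$.

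Fix the constant $k$ so that $(Ck^{-1/2})^{\varepsilon/3}\le(ed)^{-L_0}$. The probability that some candidate with more than $k$ nonzero entries is admissible is then at most $d^n(ed)^{-n}=e^{-n}$. By Lemma 6, the other spurious candidates contribute at most $2(1+nd)^ke^{-\rho^2\varepsilon n/12}$. For large $n$, the sum of these bounds is less than $e^{-\kappa\log^2n}$. $\square$

For fixed $P$, the failure probabilities are summable in $L$. The Borel–Cantelli lemma then gives the following.

**Corollary 14.** *Fix $P$ infinite source sequences satisfying H1, H2 and H3. Let $N^*(L)$ be the least $N$ for which $\Upsilon_N$ is a contrast on $\mathcal H_L$. Then $N^*(L)/(PL)\to1$ almost surely as $L\to\infty$.*

### 4.4. Examples and pathological cases

- Take one uniform BPSK source and $N\ge(1+\varepsilon)L$. With probability tending to one, the only sign vectors in the column span of the $N\times L$ Hankel matrix $\mathbf S$ are its columns and their negatives.

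- The threshold does not depend on the constellation. It is the same for PSK, for QAM, and for alphabets with transcendental coordinates.

- Being exciting is a property of single rows, so the results also cover the extraction of one source. Consider any channel with $L_1$ taps and any MISO equalizer with $L_2$ taps, where $L_1+L_2-1\le L$. On an exciting record, if the $N$ outputs lie in $\mathcal A$ and are not all zero, then the global response is trivial. The equalizer is then exact on all later data as well.

- Hypothesis H2 cannot simply be removed from Theorem 9. If a BPSK source never sends three equal symbols in a row, then $s[n]+s[n+1]+s[n+2]=\pm1$ for all $n$. No length makes such a record exciting for $L\ge3$.

## 5. CONCLUDING REMARKS

For independent i.i.d. sources with letter probabilities bounded below, criterion (2) becomes a contrast when the number of outputs exceeds the number of coefficients in a row by an arbitrarily small fixed proportion. This statement is asymptotic, and the constant $n_0$ given by the proof is large. Theorem 9 is explicit at all sizes.

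Three questions are left open. The first is the second order term: for long filters, we do not know whether $PL+O(1)$ outputs suffice. The second is whether the failure probability is exponentially small just above the threshold. The third is algorithmic, since our results describe the global maxima of (2) and do not say how to find them.

## REFERENCES

1. M. BEHR, A. MUNK, "Identifiability for blind source separation of multiple finite alphabet linear mixtures", *IEEE Trans. Inf. Theory*, vol. 63, 2017; arXiv:1505.05272.
2. P. BORWEIN, T. ERDÉLYI, *Polynomials and Polynomial Inequalities*, Springer, 1995.
3. P. COMON, "Contrasts, independent component analysis, and blind deconvolution", *Int. J. Adapt. Control Signal Process.*, vol. 18, 2004.
4. N. D. ELKIES, "On finite sequences satisfying linear recursions", *New York J. Math.*, vol. 8, pp. 85–97, 2002.
5. P. ERDŐS, "On a lemma of Littlewood and Offord", *Bull. Amer. Math. Soc.*, vol. 51, pp. 898–902, 1945.
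6. F. GAMBOA, E. GASSIAT, "Blind deconvolution of discrete linear systems", *Ann. Statist.*, vol. 24, pp. 1964–1981, 1996.
7. O. GRELLIER, P. COMON, "Blind separation of discrete sources", *IEEE Sig. Proc. Letters*, vol. 5, no. 8, 1998.
8. U. GRENANDER, G. SZEGŐ, *Toeplitz Forms and Their Applications*, Univ. of California Press, 1958.
9. A. A. IRMATOV, "On linear-combinatorial problems associated with subspaces spanned by {±1}-vectors", arXiv:2405.05082, 2024.
10. A. A. IRMATOV, Ž. D. KOVIJANIĆ, "On the asymptotics of logarithm of the number of threshold K-logic functions", *Discrete Math. Appl.*, vol. 8, pp. 331–355, 1998.
11. J. KAHN, J. KOMLÓS, E. SZEMERÉDI, "On the probability that a random ±1-matrix is singular", *J. Amer. Math. Soc.*, vol. 8, pp. 223–240, 1995.
12. J. L. MASSEY, "Shift-register synthesis and BCH decoding", *IEEE Trans. Inf. Theory*, vol. 15, pp. 122–127, 1969.
13. H. H. NGUYEN, E. PAQUETTE, "Surjectivity of near square random matrices", arXiv:1802.00001, 2018.
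14. H. H. NGUYEN, M. M. WOOD, "Random integral matrices: universality of surjectivity and the cokernel", arXiv:1806.00596, 2018.
15. A. M. ODLYZKO, "On subspaces spanned by random selections of ±1 vectors", *J. Combin. Theory Ser. A*, vol. 47, pp. 124–133, 1988.
16. A. ONATSKI, V. KARGIN, "The smallest singular value of large random rectangular Toeplitz and circulant matrices", arXiv:2412.17091, 2024.
17. M. RUDELSON, R. VERSHYNIN, "Smallest singular value of a random rectangular matrix", *Comm. Pure Appl. Math.*, vol. 62, pp. 1707–1739, 2009.
18. S. TALWAR, M. VIBERG, A. PAULRAJ, "Blind separation of synchronous co-channel digital signals using an antenna array, Part I: Algorithms", *IEEE Trans. Sig. Proc.*, vol. 44, pp. 1184–1197, 1996.
19. A. J. van der VEEN, S. TALWAR, A. PAULRAJ, "Blind estimation of multiple digital signals transmitted over FIR channels", *IEEE Sig. Proc. Letters*, vol. 2, pp. 99–102, 1995.
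20. V. H. VU, M. M. WOOD, P. M. WOOD, "Mapping incidences", *J. London Math. Soc.*, vol. 84, 2011.
21. X. XIE, "Boolean threshold functions, neuron capacity, and memory retrieval", arXiv:2609.29756, 2026.
22. D. YELLIN, B. PORAT, "Blind identification of FIR systems excited by discrete-alphabet inputs", *IEEE Trans. Sig. Proc.*, vol. 41, pp. 1331–1339, 1993.

## APPENDIX

### Proof of Lemma 11

Let $\Pi$ be the product of all nonzero numbers of the form $a$, $a-b$ or $ab-a'b'$, with $a,b,a',b'\in\mathcal A$. The $\mathbb Q$-algebra $\mathbb Q[\mathcal A,1/\Pi]$ is finitely generated. By Zariski's lemma, its quotient by a maximal ideal is a number field $\mathbb K$, which we embed in $\mathbb C$. The quotient map $\varphi$ sends no factor of $\Pi$ to zero. In particular, it is injective on $\mathcal A$.

Suppose that the image record is exciting. By Lemma 8, $\varphi(\mathbf S)$ has rank $PL$, and hence so has $\mathbf S$. Let $\mathbf x=\mathbf S\mathbf c\in\mathcal A^N$. All minors of order $PL+1$ of $[\mathbf S\,|\,\mathbf x]$ vanish, and so do their images. Thus $\varphi(\mathbf x)=\varphi(\mathbf S)\mathbf c'$ for some $\mathbf c'$, which must be zero or trivial.

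If $\mathbf c'=0$, then $\mathbf x=0$ and $\mathbf c=0$.

Otherwise $\mathbf c'=\gamma'\mathbf e$, where $\mathbf e$ is a coordinate vector and $\gamma'$ permutes $\varphi(\mathcal A)$. Define a permutation $\pi$ of $\mathcal A$ by $\varphi(\pi(a))=\gamma'\varphi(a)$. For $a,b\in\mathcal A$, the number $\pi(a)b-a\pi(b)$ has image zero, so it is zero. Taking $b\ne0$ shows that $\pi$ is multiplication by some $\gamma\in\mathcal G$. Then $\mathbf x=\gamma\mathbf S\mathbf e$, and $\mathbf c=\gamma\mathbf e$ is trivial.

Finally, multiply $\varphi(\mathcal A)$ by a positive integer to bring it into $\mathcal O$. This changes neither the admissible rows nor the trivial ones. $\square$

### Proof of Lemma 12

Fix $a_0\in\mathcal A$. Let $\mathbf R$ be the matrix $\mathbf S_{N-1,L+1}$ built on the symbols $s_p[t]-a_0$. Steps and $\sigma$-fields refer to this matrix. We show that a suitable multiple of $\mathbf R$ has full column rank modulo each prime.

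**Stage 1: Lists of primes**

Let $\mathcal P_0$ be the finite set of nonzero prime ideals of $\mathcal O$ that contain $\mathcal A-a_0$. For $\mathfrak p\in\mathcal P_0$, let $b_{\mathfrak p}$ be an element of $\mathcal A-a_0$ of least $\mathfrak p$-adic valuation. For the other primes, let $b_{\mathfrak p}=1$. In both cases, $a\mapsto(a-a_0)/b_{\mathfrak p}\bmod\mathfrak p$ is a well defined, non constant map to $\mathcal O/\mathfrak p$. So Lemma 7 applies to $\mathbf R_{\mathfrak p}=\mathbf R/b_{\mathfrak p}\bmod\mathfrak p$.

For $1\le t\le N-1$, let $\mathcal P_t$ be the set of primes outside $\mathcal P_0$ modulo which the first $t$ rows of $\mathbf R$ have smaller rank than over $\mathbb K$. This set is determined by $\mathcal F_t$. Its members all divide one nonzero minor, whose absolute norm is at most $(CN)^{CN}$ by Hadamard's inequality. Hence $|\mathcal P_t|\le CN\log N$.

Apply Lemma 7(ii) once over $\mathbb K$, and then, given $\mathcal F_t$, to each $\mathfrak p\in\mathcal P_t$. Outside an event of the stated probability, we obtain:

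- (a) fewer than $m$ steps stall for $\mathbf R$;
- (b) for every $t\ge0$ and every $\mathfrak p\in\mathcal P_t$, fewer than $m$ steps of index $\ge t$ stall for $\mathbf R_{\mathfrak p}$.

**Stage 2: Full rank at every prime**

By (a), $\mathbf R$ has full column rank. Suppose that some $\mathbf R_{\mathfrak p}$ does not. Then more than $2m$ steps stall for $\mathbf R_{\mathfrak p}$, and there is a least $t$ with $\mathfrak p\in\mathcal P_t$.

The case $t=0$ contradicts (b). If $t\ge1$, the first $t'$ rows of $\mathbf R$ and of $\mathbf R_{\mathfrak p}$ have equal rank for every $t'<t$. So the same steps among $0,\dots,t-2$ stall for both matrices. Counting step $t-1$ separately, we find at most $(m-1)+1+(m-1)$ stalls for $\mathbf R_{\mathfrak p}$. This is again a contradiction.

**Stage 3: Integrality**

If $\mathbf c$ is admissible, then $\mathbf R\tilde{\mathbf c}$ has entries in $\mathcal A-\mathcal A$, by (4). So $(\mathbf R/b_{\mathfrak p})\tilde{\mathbf c}$ is $\mathfrak p$-integral. The matrix $\mathbf R/b_{\mathfrak p}$ is $\mathfrak p$-integral, and one of its maximal minors is a unit at $\mathfrak p$. By Cramer's rule, the entries of $\tilde{\mathbf c}$ lie in $\mathbb K$ and are $\mathfrak p$-integral. As $\mathfrak p$ is arbitrary, they lie in $\mathcal O$. $\square$

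### Proof of Lemma 13

There are five stages. A row with small output is first replaced by a narrow band row $\mathbf f$. A single quantity $h(\mathbf f)$ then governs both the probability that the output is small and the number of rows to be considered. The factor $1+\varepsilon$ makes the first effect dominate. Throughout, $L$ is large, and no constant depends on $P$.

**Preliminaries**

If $\mathcal A$ lies on a real affine line, a rotation makes all centered symbols real. It is then enough to treat real rows, and we set $\mathbb F=\mathbb R$ and $\beta=1$. Otherwise we set $\mathbb F=\mathbb C$ and $\beta=2$. In both cases, the differences of letters span $\mathbb F$ over $\mathbb R$.

Let $s,s'$ be independent copies of a centered symbol. For small $\zeta\in\mathbb F$,

$$|\mathbb Ee^{\mathrm i\Re(\zeta s)}|^2=\mathbb E\cos\Re\big(\zeta(s-s')\big)\le1-\kappa|\zeta|^2.$$

Hence there are constants $a,b>0$ such that

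$$|\mathbb E\,e^{\mathrm ia\Re(\zeta s^\circ_p[t])}|\le e^{-|\zeta|^2/2}\qquad(\zeta\in\mathbb F,\ |\zeta|\le b). \tag{6}$$

Put $\delta=\varepsilon/5$, $\Delta=\lfloor\delta L\rfloor$, $M=L+\Delta$ and $N'=N-\Delta$. Let $\mathbf T=\mathbf S^\circ_{N',M}$, which is built on the same record. Since $1+4\delta\ge(1+\delta)^3$,

$$(1+\delta)^2PM\le N'\le2PM. \tag{7}$$

For a scalar or vector sequence $\mathbf f$, write $\hat{\mathbf f}(\omega)=\sum_k\mathbf f[k]e^{2\pi\mathrm ik\omega}$. Integrals are over $\omega\in\mathbb R/\mathbb Z$, and $|\hat{\mathbf f}(\omega)|$ is the Euclidean norm.

**Stage 1: Reduction to a narrow band**

Let $q=\lceil4\log L\rceil$ and $\ell=\lfloor\Delta/q\rfloor$. Let $u_*$ be the $q$-fold convolution of the uniform probability on $\{0,\dots,\ell-1\}$, and put $u=u_*/\|u_*\|$. The support lies in $\{0,\dots,\Delta\}$, and $\|u_*\|\ge L^{-1/2}$. For $2/\ell\le|\omega|\le1/2$,

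$$|\hat u(\omega)|\le L^{1/2}(2\ell|\omega|)^{-q}\le L^{-7/2}.$$

Denote by $u_1,\dots,u_{2L}$ the real sequences

$$L^{-1/2}u[k]\cos(2\pi\nu k),\qquad L^{-1/2}u[k]\sin(2\pi\nu k),\qquad \nu=0,\tfrac1L,\dots,\tfrac{L-1}L.$$

The discrete Parseval identity gives $\sum_j|\hat u_j(\omega)|^2=1$ for all $\omega$. Let $I_j$ be the set of points within $2/\ell$ of the corresponding $\pm\nu$. It has measure at most $C\log L/L$, and $|\hat u_j|\le L^{-4}$ outside it.

Suppose that $\mathbf c\in\mathbb F^{PL}$ has norm 1 and that $\mathbf x=\mathbf S^\circ\mathbf c$ satisfies $\|\mathbf x\|^2<NL^{-1/4}$. The rows $\mathbf c_j=u_j\star\mathbf c$ have $M$ taps, and $(\mathbf T\mathbf c_j)[n]=\sum_ku_j[k]x[n+k]$. By Parseval's identity,

$$\sum_j\|\mathbf c_j\|^2=1,\qquad\sum_j\|\mathbf T\mathbf c_j\|^2\le\|\mathbf x\|^2.$$

The indices with $\|\mathbf c_j\|^2\ge1/(4L)$ carry at least half of the first sum. One of them therefore satisfies $\|\mathbf T\mathbf c_j\|^2\le2NL^{-1/4}\|\mathbf c_j\|^2$.

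Put $\mathbf f=L^{-3/8}\mathbf c_j/\|\mathbf c_j\|$. Then $\|\mathbf T\mathbf f\|^2\le4P$. Since $|\hat{\mathbf c}|\le\sqrt L$, the row $\mathbf f$ belongs to

$$\mathcal C_j=\{\mathbf f\in\mathbb F^{PM}:\ \|\mathbf f\|^2=L^{-3/4},\ \ |\hat{\mathbf f}|\le L^{-3}\text{ outside }I_j\}.$$

It thus suffices to bound the probability that $\|\mathbf T\mathbf f\|^2\le4P$ for some $\mathbf f\in\mathcal C=\bigcup_j\mathcal C_j$.

**Stage 2: The logarithmic integral**

For $\mathbf f\in\mathcal C_j$, define

$$W=1+|\hat{\mathbf f}|^2,\qquad h(\mathbf f)=M\int\log W.$$

We have $|\hat{\mathbf f}|^2\le M\|\mathbf f\|^2$, and all but $L^{-6}$ of the energy of $\mathbf f$ lies in $I_j$. Hence $L^{1/5}\le\max W\le3L^{1/4}$. We claim that

$$\tfrac1{300}\log^2L\le h(\mathbf f)\le C\log^2L. \tag{8}$$

The upper bound follows by integrating separately over $I_j$ and its complement.

For the lower bound, the Fejér–Riesz theorem gives $W(\omega)=|\phi(e^{2\pi\mathrm i\omega})|^2$, where $\phi$ is a polynomial of degree less than $M$ with no zero in the closed unit disk. For a zero $\alpha$, and for $|z|=1$ and $0<r<1$,

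$$|rz-\alpha|^2-r|z-\alpha|^2=(1-r)(|\alpha|^2-r)\ge0.$$

So $|\phi(rz)|^2\ge r^M|\phi(z)|^2$. Take $r=e^{-v}$ with $0<v\le1$. The function $\log|\phi|^2$ is harmonic in the disk and nonnegative on the circle, and the Poisson kernel is at most $(1+r)/(1-r)\le3/v$. With $\tau=\log\max W$, we get

$$\tau-Mv\le\frac{3h(\mathbf f)}{Mv}.$$

The choice $v=\tau/(2M)$ gives $h(\mathbf f)\ge\tau^2/12$, which proves (8).

**Stage 3: One fixed row**

We show that, for $\mathbf f\in\mathcal C$ and any constant $C_1$,

$$\Pr\{\|\mathbf T\mathbf f\|^2\le C_1P\}\le\exp\Big(CP-\tfrac\beta2(1+\delta)P\,h(\mathbf f)\Big), \tag{9}$$

where $C$ may depend on $C_1$.

Let $B=\lceil1/\delta\rceil$, and let $\mathbf y$ consist of $n\le BM$ consecutive entries of $\mathbf T\mathbf f$. Let $\mathbf g\in\mathbb F^n$ have $\beta n$ independent standard Gaussian real coordinates, independent of the sources. The sum $\sum_kg[k]y[k]$ is a linear combination of distinct centered symbols, with coefficients $\xi_p[t]=(g\star f_p)[t]$. By (6),

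$$\mathbb E\,e^{-a^2\|\mathbf y\|^2/2}=\mathbb E\,e^{\mathrm ia\Re\sum_kg[k]y[k]}\le\mathbb E\,e^{-\|\boldsymbol\xi\|^2/2}+\Pr\{\max_{p,t}|\xi_p[t]|>b\}. \tag{10}$$

The form $\|\mathbf g\|^2+\|\boldsymbol\xi\|^2=\int W|\hat g|^2$ has an orthonormal eigenbasis $v_1,\dots,v_n$ in $\mathbb F^n$, with eigenvalues $\lambda_k$. The first term on the right of (10) equals $\prod_k\lambda_k^{-\beta/2}$. By Jensen's inequality, $\log\lambda_k\ge\int|\hat v_k|^2\log W$. Since $\sum_k|\hat v_k|^2=n$, that term is at most $e^{-\beta nh(\mathbf f)/(2M)}$.

The real coordinates of $\xi_p[t]$ are centered Gaussian, with variance at most $\|f_p\|^2$. Moreover $\sum_p\|f_p\|^2=L^{-3/4}$. Using $e^{-1/y}\le y$ for $y>0$, we bound the second term by

$$2(n+M)\sum_{p:\,f_p\ne0}e^{-b^2/(2\|f_p\|^2)}\le CL\,e^{-b^2L^{3/4}/4}\sum_p\|f_p\|^2.$$

By the upper bound in (8), this is also at most $e^{-\beta nh(\mathbf f)/(2M)}$.

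Now run through the entries of $\mathbf T\mathbf f$, alternately keeping $BM$ of them and discarding $M$. The kept blocks involve disjoint sets of symbols, so they are independent. By (7), there are at most $2P$ of them, and their total length is at least $N'/(1+\delta)\ge(1+\delta)PM$. Therefore

$$\mathbb E\,e^{-a^2\|\mathbf T\mathbf f\|^2/2}\le2^{2P}e^{-\beta(1+\delta)Ph(\mathbf f)/2},$$

and Markov's inequality gives (9).

**Stage 4: The operator norm**

We show that, except with probability $e^{-\frac12P\log^2L}$,

$$\|\mathbf T\|\le C\sqrt{PL}\,\log L. \tag{11}$$

Extend the centered record by zeros, and put $J=\lceil N'/M\rceil\le2P$. Up to the order of its columns, $\mathbf T$ is a submatrix of a $J\times P$ array of circulant matrices of order $2M$. Block $(j,p)$ is generated by $s^\circ_p[jM+t]$, $0\le t<2M$, where $0\le j<J$. The discrete Fourier transform diagonalizes all the blocks at once. Hence $\|\mathbf T\|\le\max_{0\le k<2M}\|\mathbf F_k\|$, where

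$$(\mathbf F_k)_{jp}=\sum_{t=0}^{2M-1}s^\circ_p[jM+t]\,e^{\pi\mathrm ikt/M}.$$

For unit vectors $\mathbf v\in\mathbb C^J$ and $\mathbf v'\in\mathbb C^P$, the number $\mathbf v^H\mathbf F_k\mathbf v'$ is a linear combination of independent, bounded, centered symbols. Each symbol occurs for at most two values of $j$, so the squared moduli of the coefficients sum to at most $4M$. By Hoeffding's inequality, $|\mathbf v^H\mathbf F_k\mathbf v'|\le C\sqrt{PM}\log L$, except with probability $4e^{-P\log^2L}$.

The norm $\|\mathbf F_k\|$ is at most twice the maximum of this quantity over $\frac14$-nets of the two spheres. These nets can be chosen with at most $9^{2J+2P}\le9^{6P}$ pairs in all. A union bound over the pairs and over $k$ gives (11).

**Stage 5: Counting narrow band rows**

Put $\Lambda=\log L\,\log\log L$. We first sort the rows of $\mathcal C$ into types.

Let $\mathbf f\in\mathcal C_j$. By Bernstein's inequality, $|(\log W)'|\le2\pi M\max W\le M^2$. So the mean of $\log W$ over the multiples of $M^{-4}$ is within $M^{-2}$ of its integral. This grid is the union of $M^3$ cosets of $\{0,\frac1M,\dots,\frac{M-1}M\}$. One coset $\Omega$ therefore satisfies

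$$\sum_{\omega\in\Omega}\log W(\omega)\le h(\mathbf f)+1.$$

The set $\Omega'=\Omega\cap I_j$ has at most $C\log L$ points. For $\omega\in\Omega'$, put $m_\omega=\lceil\log W(\omega)\rceil\in[0,\log L]$. Make one such choice of $(j,\Omega,(m_\omega))$ for each $\mathbf f\in\mathcal C$, and call it the *type* of $\mathbf f$. There are at most $e^{C\Lambda}$ types. Since $\log W\ge0$, every $\mathbf f$ of a given type satisfies

$$\mu:=\sum_{\omega\in\Omega'}m_\omega\le h(\mathbf f)+C\log L. \tag{12}$$

Fix a type, and put $\eta=1/(\sqrt L\log L)$. Let $\mathcal N$ be a maximal set of rows of this type with mutual distances at least $\eta$. Put $\mathcal N'=\mathcal N$ if $\beta=2$, and $\mathcal N'=\mathcal N+\mathrm i\mathcal N$ if $\beta=1$. Then $\mathcal N'$ has $|\mathcal N|^{2/\beta}$ elements, again at mutual distances at least $\eta$. Their transforms are bounded by $2e^{m_\omega/2}$ on $\Omega'$, and by $2L^{-3}$ on $\Omega\setminus\Omega'$.

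For distinct $\mathbf f,\mathbf f'\in\mathcal N'$,

$$\sum_{\omega\in\Omega}|\hat{\mathbf f}(\omega)-\hat{\mathbf f}'(\omega)|^2=M\|\mathbf f-\mathbf f'\|^2\ge(\log L)^{-2}.$$

The points outside $\Omega'$ contribute at most $16ML^{-6}$. So the two transforms differ by at least $\eta'=(\log L)^{-2}$ at some point of $\Omega'$. The products over $\omega\in\Omega'$ of the open balls in $\mathbb C^P$ with center $\hat{\mathbf f}(\omega)$ and radius $\eta'/2$ are thus pairwise disjoint. Comparing volumes gives

$$|\mathcal N'|\le\prod_{\omega\in\Omega'}\big(1+4e^{m_\omega/2}/\eta'\big)^{2P}\le e^{P\mu+CP\Lambda}.$$

By (12), it follows that

$$|\mathcal N|\le\exp\big(\tfrac\beta2P\,h(\mathbf f)+CP\Lambda\big)\quad\text{for every }\mathbf f\in\mathcal N. \tag{13}$$

Suppose finally that (11) holds and that some $\mathbf f\in\mathcal C$ has $\|\mathbf T\mathbf f\|^2\le4P$. The set $\mathcal N$ of its type contains a row $\mathbf f'$ within $\eta$ of $\mathbf f$. This row satisfies $\|\mathbf T\mathbf f'\|^2\le C_1P$ for a constant $C_1$. By (9), (13) and the lower bound in (8), each fixed $\mathbf f'\in\mathcal N$ does so with probability at most

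$$|\mathcal N|^{-1}\exp\Big(CP\Lambda-\frac{\delta}{600}P\log^2L\Big).$$

Sum over $\mathcal N$ and over the types, and add the probability that (11) fails. Since $\Lambda=o(\log^2L)$, the total is at most $e^{-\kappa P\log^2L}$. $\square$
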